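# Consistency of Gaussian Process Regression without Positive Definiteness

Claude

*Autonomous unpublished manuscript*

## Abstract

On a curved domain, a Gaussian function of the geodesic distance is typically not positive definite. The formulas of Gaussian process (GP) regression can still be evaluated, and we determine when the result is consistent. For a continuous symmetric kernel on a compact metric space and any recurrently dense sequence of sampling points, regression is uniformly consistent if and only if the kernel has finitely many negative squares. Geodesic Gaussian kernels have infinitely many on every closed Riemannian manifold. Under independent sampling, consistency survives along a subsequence of sample sizes, for almost every noise variance, if the $k$-th negative eigenvalue of the kernel is $o(k^{-2})$. This cannot be relaxed to $O(k^{-2})$. On the circle, and on every sphere, the geodesic Gaussian kernel is inconsistent along every subsequence, whatever the bandwidth, the noise variance and the unknown function. In dimension two and higher, the variance of the estimate even tends to infinity when the noise variance lies below an explicit level.

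**Keywords:** Gaussian process, regression, indefinite kernel, geodesic kernel, random matrices

## 1. Introduction

Gaussian process (GP) regression estimates a function from noisy evaluations by solving one linear system, whose matrix is the kernel matrix plus the noise covariance. Koepernik and Pfaff (2021) proved it consistent on separable metric spaces. They need a continuous positive definite kernel, an unknown function in its reproducing kernel Hilbert space (RKHS), and sampling points that visit every non-empty open set infinitely often.

As they point out, positive definiteness is hard to arrange away from Euclidean space. The geodesic Gaussian kernel $\exp(-\beta\rho(s,t)^2)$ is positive definite for all $\beta$ only on flat spaces (Feragen et al., 2015). It is positive definite for no $\beta$ on spheres (Gneiting, 2013; Da Costa et al., 2023) and on closed manifolds that are not simply connected (Li, 2023). It is used nevertheless (Jousse et al., 2021), because negative eigenvalues are often invisible at moderate sample sizes (Feragen and Hauberg, 2016).

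This raises the question of whether consistency needs positive definiteness at all. Without it there is no prior, but the linear system only has to be invertible. The answer is not evident. A negative eigenvalue $-\lambda$ of the kernel produces an eigenvalue near $\sigma^2-n\lambda$ of the linear system, where $\sigma^2$ is the noise variance and $n$ the sample size. It does harm while $n$ is close to $\sigma^2/\lambda$ and becomes harmless afterwards. What matters is how closely these resonances follow each other.

We find three kinds of behaviour. With finitely many negative eigenvalues, regression is consistent. With infinitely many, it fails infinitely often, but it still works for most sample sizes if they decay fast enough and the noise variance avoids a null set. For geodesic kernels on spheres, the resonances are so frequent that regression fails at all large sample sizes.

Section 2 fixes the model, Section 3 states the results, and Section 4 relates them to the literature. The three theorems are proved in Sections 5, 6 and 7, and Section 8 lists what remains open. Two appendices collect facts on indefinite kernels and on spectra of geodesic kernels.

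## 2. Setup and Model

Let $(T,\rho)$ be a compact metric space. By a *kernel* we mean any continuous symmetric function $K\colon T\times T\to\mathbb R$. We observe $y_i=f_0(t_i)+\varepsilon_i$, where the $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, $\sigma^2>0$, are independent of each other and of the sampling points. The sequence $(t_i)$ is *recurrently dense* if it visits every non-empty open set infinitely often. Write $\boldsymbol t_n=(t_i)_{i\le n}$, $\boldsymbol y_n=(y_i)_{i\le n}$, $\boldsymbol K_n=K(\boldsymbol t_n,\boldsymbol t_n)$ and $\boldsymbol B_n=\boldsymbol K_n+\sigma^2I$.

**Definition 1** *If $\boldsymbol B_n$ is invertible, put*
$$\widehat f_n(t)=K(t,\boldsymbol t_n)\boldsymbol B_n^{-1}\boldsymbol y_n,\qquad \widehat v_n(t)=K(t,t)-K(t,\boldsymbol t_n)\boldsymbol B_n^{-1}K(\boldsymbol t_n,t),$$
$$V_n(t)=\sigma^2\,\big|\boldsymbol B_n^{-1}K(\boldsymbol t_n,t)\big|^2 .$$
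*Otherwise, set all three equal to $\infty$.*

For positive definite $K$, the first two are the posterior mean and variance. For every $K$ and $f_0$, the estimate $\widehat f_n(t)$ is Gaussian with variance $V_n(t)$ given the sampling points.

**Remark 2** *A non-zero prior mean can be subtracted from the data. A continuous noise level $\sigma(\cdot)>0$ can be removed by dividing the data by $\sigma(t)$ and the kernel by $\sigma(s)\sigma(t)$. Our model therefore covers that of Koepernik and Pfaff (2021) on compact domains.*

The *index* $\operatorname{ind}K$, or number of negative squares, is the supremum of the number of negative eigenvalues of $K(\boldsymbol s,\boldsymbol s)$ over finite tuples $\boldsymbol s$. A kernel of finite index has a reproducing kernel Pontryagin space $\mathcal H_K$, which is the RKHS when the index is zero (see Appendix A).

## 3. Statement of Main Results

Our first theorem identifies the exact substitute for positive definiteness.

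**Theorem 3** *Let $(t_i)$ be fixed and recurrently dense.*

*(i) If $\operatorname{ind}K<\infty$, then $\boldsymbol B_n$ is invertible and $\widehat v_n\ge0$ for all large $n$. Moreover, $\sup_t\widehat v_n(t)\to0$, and*
$$\sup_{t\in T}\mathbb E\big|\widehat f_n(t)-f_0(t)\big|^2\longrightarrow0\quad\text{for every }f_0\in\mathcal H_K .$$

*(ii) If $\operatorname{ind}K=\infty$, then either $\boldsymbol B_n$ is singular for infinitely many $n$, or there are infinitely many $n$ with*
$$\widehat v_n(t_{n+1})<-\sigma^2\quad\text{and}\quad V_{n+1}(t_{n+1})>\sigma^2 .$$
*Hence there is no $f_0$ for which the convergence in (i) holds, and none for which $\widehat f_n\to f_0$ uniformly in probability.*

On a Riemannian manifold with geodesic distance $\rho$, call $K=F(\rho)$ a *geodesic kernel* if $F\colon\mathbb R\to\mathbb R$ is smooth and even with $F'<0$ on $(0,\infty)$. Examples are the Gaussian and rational quadratic kernels of any bandwidth.

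**Proposition 4** *On a compact connected Riemannian manifold of positive dimension without boundary, every geodesic kernel has infinite index.*

Theorem 3 leaves open whether the bad sample sizes are rare. To study this, let the $t_i$ be independent with law $Q$, and consider the weak loss
$$r_n(\sigma^2)=\mathbb E\int_T\min\big(1,|\widehat f_n(t)-f_0(t)|\big)\,Q(\mathrm dt).$$
Let $L$ be the integral operator of $K$ on $L^2(Q)$, with non-zero eigenvalues $\lambda_k$ and orthonormal eigenfunctions $e_k$. Denote by $\lambda_1^-\ge\lambda_2^-\ge\cdots$ the moduli of the negative eigenvalues, padded with zeros if necessary.

**Theorem 5** *Suppose that $f_0=\sum_kf_ke_k$ in $L^2(Q)$ with $\sum_kf_k^2/|\lambda_k|<\infty$.*

*(i) If $k^2\lambda_k^-\to0$, then $\int_a^br_n(s)\,\mathrm ds\to0$ whenever $0<a<b<\infty$. In particular, there is a subsequence along which $r_n(\sigma^2)\to0$ for Lebesgue-almost every $\sigma^2$.*

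*(ii) If $\sum_k(\lambda_k^-)^{1/2}<\infty$, then for almost every $\sigma^2$ we have $r_n(\sigma^2)\to0$ along a set of sample sizes of density one.*

For positive definite $K$, the assumption on $f_0$ is the usual RKHS condition. Smooth kernels have eigenvalues that decay faster than any power. Part (ii) therefore applies to geodesic kernels on compact subsets of hyperbolic space, for example. On spheres, the outcome is the opposite.

**Theorem 6** *Let $K=F(\rho)$ be a geodesic kernel on the unit sphere $T=\mathbb S^d$, let $Q$ be uniform, and fix $\sigma^2>0$ and $t\in T$.*

*(i) If $d=1$, then $\lim_{a\downarrow0}\limsup_{n\to\infty}\mathbb P(V_n(t)\le a)=0$.*

*(ii) If $d\ge2$, put*
$$\gamma=\frac{2^{d-1}}{\pi}\,\Gamma\Big(\frac{d+1}2\Big)^2|F'(\pi)|,\qquad \sigma_*^2=\frac{\pi^2\gamma}{2\,(d-1)!\,(d+1)^2}. \tag{1}$$
*If $\sigma^2\le\sigma_*^2$, then $V_n(t)\to\infty$ in probability. If $\sigma^2>\sigma_*^2$, this holds along a subsequence, and along the full sequence*
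$$\mathbb P\big(V_n(t)>a\big)\longrightarrow1\quad\text{for every } a<\frac{\sigma^2\sigma_*^2}{\sigma^2-\sigma_*^2}.$$

*In particular, $\liminf_n r_n(\sigma^2)>0$ for all $d\ge1$, all $\sigma^2>0$ and all measurable $f_0$.*

On the circle, $\lambda_k^-$ is of order $k^{-2}$ (Lemma B.1), so the decay condition in Theorem 5(i) is sharp. For $F(r)=e^{-\beta r^2}$ on $\mathbb S^2$, we obtain $\sigma_*^2=\pi^3\beta e^{-\beta\pi^2}/18$. This is about $0.064$ at $\beta=\pi^{-2}$, and it is exponentially small for narrow kernels.

## 4. Comparison with Prior Work

For index zero, Theorem 3(i) is essentially the mean-square result of Koepernik and Pfaff (2021, Theorem 3), and we prove it by comparison with a positive semi-definite kernel.

Learning with indefinite kernels is usually formulated in Kreĭn spaces (Ong et al., 2004), where $\widehat f_n$ is a stationary point of a penalized least-squares functional. Da Costa et al. (2024) develop this framework for non-Euclidean domains. The convergence guarantees we know of concern modified estimators, which penalize the coefficients (Sun and Wu, 2011) or add a norm constraint (Liu et al., 2021). We are not aware of an earlier consistency criterion, or an inconsistency theorem, for the unmodified formula with a fixed kernel and noise variance.

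The geometric results quoted in Section 1 show that the index is positive. By Theorem 3(i), this does not rule out consistency, which is why Proposition 4 is needed. Its proof adapts the classical principle that a positive definite kernel inherits the smoothness it has at the diagonal; see Gneiting (2013) for its use on spheres.

The averaging over $\sigma^2$ in Section 6 is in the spirit of Wegner (1981). Section 7 derives a self-consistent equation by the leave-one-out method of Marchenko and Pastur (1967) and Silverstein and Bai (1995). The resulting variance formula $\sigma^2D/(1-D)$ is familiar from ridge regression (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). There the resolvent is evaluated outside the spectrum. Here $-\sigma^2$ lies among the eigenvalues, and we have to resolve the spectrum on a scale finer than the spacing of the distinct eigenvalues of $nL$. On the circle we use a stopped resolvent martingale instead, similar to that of von Soosten and Warzel (2019).

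## 5. Convergence Along All Sample Sizes

We begin with identities that are used throughout. For $z\in\mathbb C\setminus\{0\}$ with $\boldsymbol K_n+z$ invertible, let
$$w_n^z(t)=(\boldsymbol K_n+z)^{-1}K(\boldsymbol t_n,t),\qquad k_n^z(s,t)=K(s,t)-K(s,\boldsymbol t_n)\,w_n^z(t). \tag{2}$$
If $\boldsymbol K_{n-1}+z$ is invertible too, its Schur complement in $\boldsymbol K_n+z$ is $z+k_{n-1}^z(t_n,t_n)$. Block inversion gives
$$\big(w_n^z(t)\big)_n=\frac{k^z_{n-1}(t_n,t)}{z+k^z_{n-1}(t_n,t_n)},\qquad k_n^z(s,t)=k^z_{n-1}(s,t)-\frac{k^z_{n-1}(s,t_n)\,k^z_{n-1}(t_n,t)}{z+k^z_{n-1}(t_n,t_n)}. \tag{3}$$
For $z=\sigma^2+i\eta$ with $\eta>0$, diagonalizing $\boldsymbol K_n$ shows that
$$\operatorname{Im}k_n^z(t,t)=\eta\,|w_n^z(t)|^2\le\eta\,V_n(t)/\sigma^2. \tag{4}$$

Finally, suppose that $K(s,t)=\varphi(s)^\top J\varphi(t)$, where $\varphi$ maps into a real Hilbert space and $J=J^\top=J^{-1}$. With $S_n=\sum_{i\le n}\varphi(t_i)\varphi(t_i)^\top$, the Woodbury identity says that $\boldsymbol K_n+z$ is invertible exactly when $J+S_n/z$ is, and then
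$$k_n^z(s,t)=\varphi(s)^\top(J+S_n/z)^{-1}\varphi(t),\qquad \big(w_n^z(t)\big)_i=k_n^z(t_i,t)/z. \tag{5}$$

**Proof of Theorem 3** (i) Take $\varphi$ and $J=I-2P$ from Lemma A.1, and put $A_n=(I+S_n/\sigma^2)^{-1}$. Then
$$\varphi(t)^\top A_n\varphi(t)=\min_{w\in\mathbb R^n}\Big(\Big|\varphi(t)-\sum_iw_i\varphi(t_i)\Big|^2+\sigma^2|w|^2\Big).$$
This is continuous in $t$ and decreasing in $n$. Putting equal weights on many sampling points close to $t$ shows that it tends to zero, and the convergence is uniform by Dini's theorem. The $\varphi(t)$ span a dense subspace and $\|A_n\|\le1$, so $A_n^{1/2}\to0$ strongly. As $P$ has finite rank, $\|A_n^{1/2}PA_n^{1/2}\|\le1/4$ for large $n$. For such $n$,
$$J+S_n/\sigma^2=A_n^{-1}-2P\ \ge\ \tfrac12A_n^{-1}.$$
The inverse $R_n$ of this operator therefore exists and satisfies $0\le R_n\le2A_n$. By (5), the claims on $\boldsymbol B_n$ and $\widehat v_n$ follow.

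Let $f_0=\varphi(\cdot)^\top x$. By (5), the bias of $\widehat f_n(t)$ is $-\varphi(t)^\top R_nJx$, whose square is at most $2|x|^2\widehat v_n(t)$ by Cauchy–Schwarz. The variance is $\varphi(t)^\top R_n(S_n/\sigma^2)R_n\varphi(t)$. It is at most $2\widehat v_n(t)$, because $S_n/\sigma^2\le2R_n^{-1}$.

(ii) Fix $q$ and choose $\boldsymbol s\in T^p$ such that $K(\boldsymbol s,\boldsymbol s)$ has at least $q$ negative eigenvalues. For any $N$ and all large $n$, there are disjoint sets $I_1,\dots,I_p\subset\{1,\dots,n\}$ of size $N$ with $\rho(t_i,s_a)<1/N$ for $i\in I_a$. The matrix of the form $\boldsymbol B_n$ on the vectors $\mathbf 1_{I_a}/N$ tends to $K(\boldsymbol s,\boldsymbol s)$ as $N\to\infty$. Hence the number of negative eigenvalues of $\boldsymbol B_n$ tends to infinity.

Assume that $\boldsymbol B_n$ is eventually invertible. By Sylvester's law of inertia, that number increases from $n$ to $n+1$ exactly when the Schur complement $\sigma^2+\widehat v_n(t_{n+1})$ is negative. This must therefore happen infinitely often. At each such step, (3) shows that the coefficient of $y_{n+1}$ in $\widehat f_{n+1}(t_{n+1})$ is
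$$\frac{\widehat v_n(t_{n+1})}{\sigma^2+\widehat v_n(t_{n+1})}>1 .$$
Thus $V_{n+1}(t_{n+1})>\sigma^2$. A Gaussian variable with such a variance misses any given number by at least $\sigma/2$ with probability above $1/2$. ■

## 6. Convergence Along Most Sample Sizes

We work under the assumptions of Theorem 5(i), which are implied by those of (ii). Let $\mu_j$ and $u_j$ be the eigenvalues and orthonormal eigenvectors of $\boldsymbol K_n$. Put $\boldsymbol f=f_0(\boldsymbol t_n)$, $\beta_j=u_j^\top\boldsymbol f$ and
$$b_n=\sum_k\min(1,n\lambda_k^-)+\sum_kf_k^2\min(\lambda_k^{-2},n).$$
Then $b_n=o(\sqrt n)$. For the first sum this follows from $k^2\lambda_k^-\to0$. For the second, use $\min(\lambda^{-2},n)\le\sqrt n/|\lambda|$ and dominated convergence.

**Lemma 7** *For every $\delta>0$,*
$$\mathbb E\,\#\{j:\mu_j\le-\delta\}=O(b_n),\qquad\mathbb E\,\#\{j:\mu_j\ge\delta\}=o(n).$$
*Furthermore, $U_n=\sum_j\beta_j^2/(1+|\mu_j|)^2$ satisfies $\mathbb EU_n=O(b_n)$.*

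**Proof** Let $\xi$ be a square-integrable map into a separable Hilbert space, and let $\alpha_k$ be the eigenvalues of $\int\xi\xi^\top\mathrm dQ$. The expected number of eigenvalues $\ge\delta$ of the Gram matrix of $\xi(t_1),\dots,\xi(t_n)$ is at most
$$\sum_k\min(1,n\alpha_k/\delta)=o(n). \tag{6}$$
To see this, split off the coordinates with $n\alpha_k>\delta$, bound their contribution by its rank, and bound the rest by its trace divided by $\delta$.

Let $\xi^-=(|\lambda_k|^{1/2}e_k)_{k:\lambda_k<0}$ and $K^+(s,t)=K(s,t)+\xi^-(s)^\top\xi^-(t)$. The integral operator of $K^+$ is positive semi-definite. By Lusin's theorem, there are increasing compact sets $C_m$ with $Q(C_m)\to1$ on which $\xi^-$ is continuous. Then $K^+$ is positive semi-definite on the support of each $Q|_{C_m}$, and hence on a set of full measure.

On that set, a feature map $\xi^+$ of $K^+$ is a continuous function of $(t,\xi^-(t))$, so it is measurable with separable range. It is square-integrable because $K^+(t,t)$ is integrable. Now $\boldsymbol K_n$ is the Gram matrix of $\xi^+$ minus that of $\xi^-$, and (6) gives the first two claims.

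For the third, write $f_0=Lg+h$, where $g=\sum_{|\lambda_k|>n^{-1/2}}f_ke_k/\lambda_k$. Then $\|g\|_2^2+n\|h\|_2^2\le b_n$. With $\boldsymbol g=g(\boldsymbol t_n)$,
$$U_n^{1/2}=\big|(I+|\boldsymbol K_n|)^{-1}\boldsymbol f\big|\le|\boldsymbol g|/n+\big|(Lg)(\boldsymbol t_n)-\boldsymbol K_n\boldsymbol g/n\big|+|h(\boldsymbol t_n)|.$$
Given $t_i$, the terms $K(t_i,t_j)g(t_j)$ with $j\ne i$ are independent with mean $Lg(t_i)$. Each coordinate of the middle vector therefore has second moment $O(\|g\|_2^2/n)$, and the claim follows. ■

**Proof of Theorem 5** Let the noise variance $s$ range over $[a,b]$; constants may depend on this interval. Put $G=(\boldsymbol K_n+s)^{-1}$, $H=I-sG$ and
$$Z_n(s)=\frac1n\big(\|H\|_{\mathrm{HS}}^2+|G\boldsymbol f|^2\big)=\frac1n\sum_j\frac{\mu_j^2+\beta_j^2}{(\mu_j+s)^2},$$
with $Z_n(s)=\infty$ if $G$ does not exist. If $|H_{ii}|\le1/2$, then $G_{ii}\neq0$, so the estimate based on all observations but the $i$-th is defined. Its value at $t_i$ is $y_i-(G\boldsymbol y_n)_i/G_{ii}$, and its error there is
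$$\frac{\sum_{j\ne i}H_{ij}\varepsilon_j-s(G\boldsymbol f)_i}{1-H_{ii}}.$$
The proportion of indices with $|H_{ii}|>1/2$ is at most $4Z_n(s)$. Averaging over $i$ and using exchangeability, we obtain
$$r_{n-1}(s)^2\le C\,\mathbb E\min(1,Z_n(s)).$$

Let $Z_n'(s)$ be the part of $Z_n(s)$ that comes from $\mu_j\in[-2b,-a/2]$. All other eigenvalues satisfy $1+|\mu_j|\le C|\mu_j+s|$. They contribute at most $Cn^{-1}(\sum_j\min(1,\mu_j^2)+U_n)$, whose expectation vanishes in the limit by Lemma 7. Hence, uniformly in $s$,
$$r_{n-1}(s)^2\le Cp_n(s)+o(1),\qquad p_n(s)=\mathbb E\min(1,Z_n'(s)). \tag{7}$$
Since $\int_{\mathbb R}\min(1,c^2/x^2)\,\mathrm dx=4|c|$, subadditivity of $\min(1,\cdot)$ and Lemma 7 give
$$\int_a^bp_n(s)\,\mathrm ds\le\frac{C}{\sqrt n}\,\mathbb E\sum_{\mu_j\in[-2b,-a/2]}(1+\beta_j^2)\le\frac{Cb_n}{\sqrt n}\longrightarrow 0 .$$
This proves (i), the subsequence being obtained by a diagonal argument.

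For (ii), the inequality $\sum_nn^{-3/2}\min(x,n)\le C\sqrt x$ yields
$$\sum_nn^{-3/2}b_n\le C\sum_k(\lambda_k^-)^{1/2}+C\sum_kf_k^2/|\lambda_k|<\infty .$$
Thus $\sum_np_n(s)/n<\infty$ for almost every $s$. By Kronecker's lemma and (7), the Cesàro means of $r_n(s)^2$ tend to zero. This implies convergence along a set of density one. ■

## 7. Divergence on Spheres

Let $Y_{j,1},\dots,Y_{j,m_j}$ be a real orthonormal basis of the spherical harmonics of degree $j$, where $m_j\sim2j^{d-1}/(d-1)!$. The operator $L$ acts on them as a scalar $\gamma_j$. By Lemma B.1, with $\gamma$ given by (1) for all $d\ge 1$,
$$\gamma_j=(-1)^{j+1}\gamma\,x_j^{-d-1}\big(1+O(j^{-2})\big),\qquad x_j=j+\tfrac{d-1}2 . \tag{8}$$
In particular $\sum_jm_j|\gamma_j|<\infty$. So (5) applies with $\varphi=(|\gamma_j|^{1/2}Y_{j,a})_{j,a}$ and $J$ the diagonal operator of the signs of the $\gamma_j$, taking the sign of zero to be $1$.

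Resonance occurs at even degrees near
$$\ell=(n\gamma/\sigma^2)^{1/(d+1)}.$$
We assume throughout that $n$ is large. Constants in $\lesssim$ depend only on $d$, $F$ and $\sigma^2$. Put $g_j(z)=\gamma_jz/(z+n\gamma_j)$. For $z=\sigma^2+i\eta$ with $1/\ell\le\eta\le1$, we have
$$|g_j(z)|\lesssim\frac{\ell^{-d}}{|j-\ell|+\ell\eta}\quad(j\le2\ell),\qquad|g_j(z)|\lesssim j^{-d-1}\quad(j>2\ell). \tag{9}$$
Indeed, for even $j\in[\ell/2,2\ell]$, Equation (8) gives $|z+n\gamma_j|\gtrsim|j-\ell|/\ell+\eta$. The other $j\le2\ell$ satisfy $|z+n\gamma_j|\ge n|\gamma_j|/2$, and $j>2\ell$ implies $n|\gamma_j|\le\sigma^2/2$.

For any positive semi-definite compact $S$ and $z=\sigma^2+i\eta$ with $\eta>0$, taking imaginary parts shows that
$$(J+S/z)x=y\quad\Longrightarrow\quad|S^{1/2}x|^2\le\frac{|z|^2}{\eta}\,|\langle x,y\rangle|. \tag{10}$$
Hence $J+S/z$ is injective, and it is invertible by the Fredholm alternative.

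We first treat $d\ge2$. Set $\eta=1/(\ell\log n)$ and $z=\sigma^2+i\eta$, and abbreviate $k_N=k_N^z$. We write $A\prec B$ if $|A|\lesssim(\log n)^CB$ for some constant $C$.

**Lemma 8** *Let $d\ge2$ and $N\in\{n-1,n\}$. Outside an event whose probability decays faster than every power of $n$, we have for all $s,t\in T$*
$$k_N(s,t)\prec\ell^{-1},\qquad\|k_N(\cdot,t)\|_2^2\prec n^{-1},\qquad n\,\|k_N(\cdot,t)\|_4^4\prec\ell^{-5/2}.$$

**Proof** We start further from the real axis, at $z'=\sigma^2+i\eta'$ with $\eta'=(\log n)^3/\ell$. Let $W$ be diagonal with entries $|z'|/|z'+n\gamma_j|$, and put $\omega_j=|g_j(z')|$ and $\psi=W^{1/2}\varphi=(\omega_j^{1/2}Y_{j,a})$. By (9) and the addition theorem,
$$|\psi(t)|^2=\sum_jm_j\omega_j\lesssim\frac{\log n}{\ell},\qquad\frac1n\lesssim\max_j\omega_j\lesssim\frac1{n\eta'}. \tag{11}$$
Let $\Omega=\int\psi\psi^\top\mathrm dQ$, which is diagonal with entries $\omega_j$. Then
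$$W^{1/2}(J+S_N/z')W^{1/2}=U+\frac1{z'}\Big(\sum_{i\le N}\psi(t_i)\psi(t_i)^\top-n\Omega\Big),$$
where $U$ is diagonal and unitary.

We use Bernstein's inequality with intrinsic dimension (Tropp, 2015, Theorem 7.7.1), which extends to our operators by finite-rank approximation. For independent centred self-adjoint $X_i$ with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\le\Sigma$, and for $x\ge\|\Sigma\|^{1/2}+b/3$, it gives
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le\frac{8\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{x^2/2}{\|\Sigma\|+bx/3}\Big).$$
Take $b=|\psi|^2$ and $\Sigma=n|\psi|^2\Omega$. By (11), $\|\Sigma\|\lesssim(\log n)^{-2}$ and $\operatorname{tr}\Sigma/\|\Sigma\|\lesssim n$. Since also $\|\Omega\|\to0$, the perturbation of $U$ has norm at most $1/2$ with the required probability. On this event, $R'=(J+S_N/z')^{-1}$ satisfies $\|W^{-1/2}R'W^{-1/2}\|\le2$.

Now let $R=(J+S_N/z)^{-1}$ and $\zeta=1/z'-1/z$, so that $|\zeta|\lesssim\eta'$ and
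$$R=R'+\zeta R'S_NR'+\zeta^2R'S_NRS_NR'.$$
From (10) we get $\|S_N^{1/2}RS_N^{1/2}\|\lesssim1/\eta$ and $\|S_N^{1/2}R'W^{-1/2}\|^2\lesssim1/\eta'$. The transpose of the latter operator has the same norm. Hence $M=W^{-1/2}RW^{-1/2}$ has norm $O(\eta'/\eta)\prec1$. Since $k_N(s,t)=\psi(s)^\top M\psi(t)$, the first two bounds follow from (11).

For the third, we use the theorem of Sogge (1986) that harmonics $Y$ of degree $j$ satisfy $\|Y\|_4\lesssim(1+j)^\delta\|Y\|_2$, with $\delta=1/8$ for $d=2$ and $\delta=(d-2)/4$ for $d\ge3$. The triangle inequality over the degrees, Cauchy–Schwarz and (9) give
$$\|k_N(\cdot,t)\|_4^2\lesssim|M\psi(t)|^2\sum_j\omega_j(1+j)^{2\delta}\prec\ell^{2\delta-d-1}.$$
As $n\asymp\ell^{d+1}$ and $4\delta\le d-3/2$, the claim follows. ■

We always have $|k_N|\lesssim n/\eta$ and, by (4), $|z+k_N(t,t)|\ge\eta$. The exceptional event in Lemma 8 is therefore negligible in all expectations below. By rotation invariance, $\bar v=\mathbb Ek_n(t,t)$ does not depend on $t$. Put
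$$\kappa=z+\bar v,\qquad u=\frac{\operatorname{Im}\bar v}{\eta}\ge0,\qquad D=\sum_j\frac{n\,m_j\gamma_j^2}{|\kappa+n\gamma_j|^2}.$$
Lemma 8 gives $\kappa\to\sigma^2$.

**Lemma 9** *If $d\ge2$, then $\mathbb E|k_n(t,t)-\bar v|^2\prec\ell^{-5/2}$. Moreover, $D\le1+o(1)$ and*
$$u=D(1+u)+o(1).$$

**Proof** By the Efron–Stein inequality, (3) and Lemma 8,
$$\mathbb E|k_n(t,t)-\bar v|^2\le n\,\mathbb E\Big|\frac{k_{n-1}(t,t_n)^2}{z+k_{n-1}(t_n,t_n)}\Big|^2\prec\ell^{-5/2}.$$
The same bound holds for $k_{n-1}(t,t)$, since $k_n-k_{n-1}\prec\ell^{-2}$ outside the exceptional event.

Define the rotation invariant function
$$E(r,t)=\mathbb E\frac{k_{n-1}(r,t)}{z+k_{n-1}(r,r)}-\frac{\mathbb Ek_n(r,t)}\kappa ,$$
and let $E_j$ be its eigenvalue in degree $j$. We estimate $\|E(r,\cdot)\|_2$ in two steps. Replacing the first denominator by $\kappa$ costs $\prec n^{-1/2}\ell^{-5/4}$, by Lemma 8 and the variance bound. Replacing $k_{n-1}$ by $k_n$ costs $\prec n^{-1}$, by (3) and Lemma 8, and this is smaller because $n\gtrsim\ell^3$. Thus
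$$\sum_jm_j|E_j|^2=\|E(r,\cdot)\|_2^2\prec n^{-1}\ell^{-5/2}. \tag{12}$$

Equations (2) and (3) and exchangeability give
$$\mathbb Ek_n(s,t)=K(s,t)-n\int K(s,r)\Big(\frac{\mathbb Ek_n(r,t)}\kappa+E(r,t)\Big)Q(\mathrm dr).$$
The eigenvalue of $\mathbb Ek_n$ in degree $j$ is therefore $g_j(\kappa)(1-nE_j)$. For fixed $n$ it is $O(|\gamma_j|)$, so the expansion converges absolutely and
$$\bar v=\sum_jm_jg_j(\kappa)-n\sum_jm_jg_j(\kappa)E_j .$$
The first sum has imaginary part $D\operatorname{Im}\kappa=D\eta(1+u)$. Since $n\sum_jm_j|g_j(\kappa)|^2=|\kappa|^2D$, the second term is $\prec\sqrt D\,\ell^{-5/4}$ by (12). Dividing by $\eta$, we find $u=D(1+u)+o(1)\sqrt D$. This forces $D\le1+o(1)$, and the lemma follows. ■

**Proof of Theorem 6(ii)** By (4) and Lemma 9,
$$V_n(t)\ge\sigma^2u+o_{\mathbb P}(1), \tag{13}$$
so it suffices to bound the deterministic number $u$ from below. Put $\theta=\sigma_*^2/\sigma^2$ and $x_*=(n\gamma/\operatorname{Re}\kappa)^{1/(d+1)}\sim\ell$.

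Consider a subsequence along which $u$ is bounded. Then $\operatorname{Im}\kappa=\eta(1+u)=o(1/\ell)$. For even $j$ with $x_j-x_*$ bounded, Equation (8) yields
$$\kappa+n\gamma_j=\frac{\sigma^2(d+1)}{\ell}\big(x_j-x_*+o(1)\big),\qquad n\,m_j\gamma_j^2\sim\frac{2\sigma^2\gamma}{(d-1)!\,\ell^2}.$$
The corresponding term of $D$ is therefore
$$\frac{4\theta}{\pi^2}\cdot\frac{1+o(1)}{|x_j-x_*+o(1)|^2}. \tag{14}$$
For every real $x$,
$$\sum_{p\in\mathbb Z}(2p+x)^{-2}=\frac{\pi^2}{4\sin^2(\pi x/2)}\ge\frac{\pi^2}4 .$$
Hence $\liminf D\ge\theta$ along the subsequence, and Lemma 9 gives $u\ge\theta(1+u)-o(1)$. If $\theta\ge1$ this is impossible, so $u\to\infty$. If $\theta<1$, it shows that $\liminf u\ge\theta/(1-\theta)$. With (13), this proves both statements about the full sequence.

For the remaining statement, we compare consecutive sample sizes. The parameter $\eta$ changes by $O(\eta/n)$. By the resolvent identity and (4), this changes $k_{n-1}(t,t)$ by $O(|k_{n-1}(t,t)|/n)$. Adding a sampling point changes its expectation by $\prec\ell^{-2}$. So $\kappa$ changes by $\prec\ell^{-2}$, and $x_*$ tends to infinity in steps that tend to zero. Along some subsequence, its distance from $\{x_j:j\text{ even}\}$ therefore vanishes. If $u$ were bounded along a further subsequence, (14) would give $D\to\infty$, contradicting Lemma 9. ■

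On the circle, the $L^4$ estimate of Lemma 8 gains nothing and logarithmic losses are no longer affordable. We instead replace the uniform distribution by the sampling points one at a time.

**Proof of Theorem 6(i)** Now $\ell\asymp\sqrt n$. Let $z=\sigma^2+i\eta$ with $\eta=A/\ell$, where $A$ is a large constant on which no implicit constant depends. Put $\Lambda=\int\varphi\varphi^\top\mathrm dQ$. Let $k^{(m)}$ and $h^{(m)}$ be the kernels $\varphi(s)^\top(J+S/z)^{-1}\varphi(t)$ for
$$S=S_m+(n-m)\Lambda\quad\text{and}\quad S=S_m+(n-m-1)\Lambda,$$
respectively. Then $k^{(n)}=k_n^z$, and $k^{(0)}(s,t)=\sum_{j\in\mathbb Z}g_{|j|}(z)e^{ij(s-t)}$.

*Step 1: the initial kernel.* By the Hausdorff–Young inequality and (9),
$$\|k^{(0)}\|_{L^4(Q\otimes Q)}\le\Big(\sum_{j\in\mathbb Z}|g_{|j|}(z)|^{4/3}\Big)^{3/4}\le\alpha:=\delta n^{-1/2},\qquad\delta:=CA^{-1/4}.$$
The diagonal of $k^{(0)}$ is a constant $v_0$. By (8), $1/\gamma_j=(-1)^{j+1}j^2/\gamma+O(1)$ for large $j$. With $b=(n\gamma/z)^{1/2}=\ell-iA/(2\sigma^2)+o(1)$, the bounds (9) therefore give
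$$v_0=\sum_{j\in\mathbb Z}\frac{\gamma}{b^2+(-1)^{j+1}j^2}+O(n^{-1})=\frac{\pi\gamma}{2b}\Big(\cot\frac{\pi b}2+\tanh\frac{\pi b}2\Big)+O(n^{-1}).$$
For large $A$, the bracket is close to $i+1$. Hence $\operatorname{Im}v_0\ge\gamma/\ell$ and $|v_0|\le3\gamma/\ell$.

*Step 2: the increments.* Define
$$\|k\|_*=\|k\|_4+\Big(\int|k(t,t)|^2Q(\mathrm dt)\Big)^{1/2},\qquad (k\circ h)(s,t)=\int k(s,r)h(r,t)\,Q(\mathrm dr).$$
Cauchy–Schwarz gives $\|k\circ h\|_*\le2\|k\|_4\|h\|_4$. Let $\tau$ be the first $m$ with $\|k^{(m)}-k^{(0)}\|_*>\alpha$, and let $\tau=n$ if there is none.

Fix $m<\tau$, and write $k=k^{(m)}$, $h=h^{(m)}$, $r=t_{m+1}$ and $h_r(s,t)=h(s,r)h(r,t)$. The resolvent identity reads $h=k+z^{-1}k\circ h$. Since $\|k\|_4\le2\alpha$, it implies $\|h\|_4\le3\alpha$ and $\|h-k\|_*\lesssim\alpha^2$. The rank-one update is $k^{(m+1)}=h-h_r/(z+h(r,r))$. Together these give, with the error measured in $\|\cdot\|_*$,
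$$k^{(m+1)}-k^{(m)}=\frac{h\circ h-h_r}{z}+\frac{h(r,r)\,h_r}{z\,(z+h(r,r))}+O(\alpha^3). \tag{15}$$
Conditionally on $t_1,\dots,t_m$, the kernel $h_r$ has mean $h\circ h$, and $\|h_r\|_*$ has second moment $4\|h\|_4^4\lesssim\alpha^4$.

*Step 3: summation over $m<\tau$.* The first terms in (15) are martingale differences. In $L^2$ and $L^4$, martingale differences satisfy $\mathbb E\|\sum_mX_m\|^2\le C\sum_m\mathbb E\|X_m\|^2$ (Pisier, 1975). Their sum thus has expected norm $O(\sqrt n\,\alpha^2)=O(\delta\alpha)$.

The diagonal of $h$ is within $2\alpha$ of $v_0=o(1)$ in $L^2$, so $|h(r,r)|>\sigma^2/2$ has conditional probability $O(\alpha^2)$. Outside an event of probability $O(n\alpha^2)=O(\delta^2)$, this happens for no $m<\tau$. The sum of the second terms then has norm at most $C\sum_{m<\tau}|h(r,r)|\,\|h_r\|_*$. By Cauchy–Schwarz, the expectation of this bound is $O(n\cdot n^{-1/2}\alpha^2)=O(\delta\alpha)$. The third terms add up to $O(\delta^2\alpha)$.

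By Markov's inequality, $\|k^{(\tau)}-k^{(0)}\|_*\le\alpha$ with probability $1-O(\delta)$. On this event $\tau=n$, and the set of $t$ with $\operatorname{Im}k_n^z(t,t)<\gamma/(2\ell)$ has measure $O(\alpha^2\ell^2)=O(\delta^2)$. Rotation invariance and (4) now show that, for every $t$ and all large $n$,
$$\mathbb P\Big(V_n(t)\ge\frac{\sigma^2\gamma}{2A}\Big)\ge1-O(A^{-1/4}).$$
This proves (i). The last sentence of the theorem follows in all dimensions, because $\widehat f_n(t)$ is conditionally Gaussian with variance $V_n(t)$, whose law does not depend on $t$. ■

It remains to treat general closed manifolds.

**Proof of Proposition 4** Suppose the index is finite, and take $\varphi$ and $h_1,\dots,h_q$ from Lemma A.1. The $h_a$ are linear combinations of finitely many functions $K(\cdot,s_b)$. Cut loci are closed null sets, so we can pick $x$ outside the cut loci of all the $s_b$. As $F$ is smooth and even, the positive semi-definite kernel
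$$\varphi(s)^\top\varphi(t)=K(s,t)+2\sum_ah_a(s)h_a(t)$$
is smooth near $(x,x)$. Every function in its RKHS is therefore differentiable at $x$ (Steinwart and Christmann, 2008, Corollary 4.36). This includes $K(\cdot,y)=\varphi(\cdot)^\top J\varphi(y)$ for every $y$. Since $F'\ne0$ on $(0,\infty)$, the function $\rho(\cdot,y)$ is differentiable at $x$ for all $y\ne x$.

Choose $y$ farthest from $x$. If only one minimizing geodesic joined $x$ to $y$, the first variation formula would show that $\rho(x,\cdot)$ increases along its continuation past $y$. So there are at least two. The $1$-Lipschitz function $\rho(\cdot,y)$ then decreases at unit rate in two different unit directions at $x$, which contradicts differentiability. ■

## 8. Conclusion and Outlook

GP regression tolerates finitely many negative directions in its kernel, and no more if it is to converge uniformly along all sample sizes. For geodesic kernels on spheres, the kink at the antipode prevents convergence along every subsequence, however small the kink is. This is a statistical reason to prefer positive definite constructions, even if one has no use for the Bayesian interpretation.

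Three questions remain. Theorem 6(ii) is a lower bound. We expect it to be attained along a subsequence when $\sigma^2>\sigma_*^2$, but a proof would have to exclude stray eigenvalues from the spectral gaps. We also do not know whether failure along every subsequence occurs on all closed manifolds. Finally, the kernel and the noise variance were held fixed, and our results say nothing about hyperparameters that change with the data.

## Appendix A. Kernels of Finite Index

The following construction is standard in the theory of Pontryagin spaces (see Bognár, 1974).

**Lemma A.1** *If $\operatorname{ind}K=q<\infty$, there are a Hilbert space $H$, an orthogonal projection $P$ of rank $q$ and a continuous map $\varphi\colon T\to H$ with dense span such that $K(s,t)=\varphi(s)^\top(I-2P)\varphi(t)$. The coordinates $h_1,\dots,h_q$ of $P\varphi$ are finite linear combinations of functions $K(\cdot,s)$.*

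**Proof** Extend $K$ bilinearly to finitely supported signed measures. Choose $\nu_1,\dots,\nu_q$ with $K(\nu_a,\nu_b)=-\delta_{ab}$, and put $h_a=K(\cdot,\nu_a)$ and $K^+=K+\sum_ah_a\otimes h_a$. For any $\nu$, the measure $\nu'=\nu+\sum_aK(\nu,\nu_a)\nu_a$ is $K$-orthogonal to every $\nu_a$. By maximality of $q$, we have $K^+(\nu,\nu)=K(\nu',\nu')\ge0$.

Let $\varphi^+$ be the canonical feature map of the continuous kernel $K^+$, let $\varphi=(\varphi^+,h_1,\dots,h_q)$, and let $P$ project onto the last $q$ coordinates. Since $K^+(\nu_a,\nu_a)=0$, the vectors $\int\varphi\,\mathrm d\nu_a$ form a basis of the range of $P$. Hence the span of $\varphi$ is dense. ■

The space $\mathcal H_K$ consists of the functions $\varphi(\cdot)^\top x$ with $x\in H$.

## Appendix B. Spectra of Geodesic Kernels

**Lemma B.1** *Equation (8) holds for every geodesic kernel on $\mathbb S^d$, $d\ge1$.*

**Proof** Since $F$ is even, $K(s,t)$ is a smooth function of $s^\top t\in(-1,1]$. Near the antipode it equals $G(|s+t|)$, where $G(y)=F(\pi-2\arcsin(y/2))$ is smooth near $0$ and $G'(0)=|F'(\pi)|$. Expanding the odd part of $G$, we obtain for any even $N$
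$$K(s,t)=\sum_{p=0}^Nc_p|s+t|^{2p+1}+R_N(s^\top t),\qquad c_0=|F'(\pi)|,\quad R_N\in C^N[-1,1].$$
Applying the Laplacian $N/2$ times shows that the last term has eigenvalues $O(j^{-N})$.

By the Funk–Hecke and Rodrigues formulas, the eigenvalue of $|s+t|^\alpha$ in degree $j$, for odd $\alpha\ge1$, is
$$(-1)^j\,\frac{2^{d+\alpha-1}\,\Gamma(\frac{d+1}2)\,\Gamma(\frac{d+\alpha}2)}{\sqrt\pi\,\Gamma(-\frac\alpha2)}\cdot\frac{\Gamma(j-\frac\alpha2)}{\Gamma(j+d+\frac\alpha2)}.$$
This is $O(j^{-d-3})$ for $\alpha\ge3$. For $\alpha=1$, the last factor is $x_j^{-d-1}(1+O(j^{-2}))$ and $\Gamma(-\frac12)=-2\sqrt\pi$. Taking $N\ge d+3$ gives (8). ■
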